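\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]

\def\erm{\mathrm{e}}
\def\drm{\mathrm{d}}
\def\Bc{\mathcal{B}}
\def\Ck{\mathfrak{C}}
\def\bmin{\beta_{\min}}
\def\Ns{\mathsf{N}}
\def\Ls{\mathsf{L}}
\def\Ps{\mathsf{P}}

\begin{document}

\title{Optimal lockdown of a self-protecting population:\\ the limits of restrictions in the SIR contact rate game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the SIR Mean Field game of Elie, Hubert and Turinici, in which susceptible individuals lower their contact rate at a strongly convex cost. The horizon is infinite, with neither vaccine nor discounting. An authority can cap contacts and select the resulting equilibrium, but cannot force anybody to meet. We solve its problem for every cost function and initial state. The optimal outcome is unique and time consistent: no restriction is imposed until the social cost of an infection reaches its private cost, and the societal optimum from the current state is enforced afterwards. We also prove that no lockdown gains more than the cost of the infections by which the Nash equilibrium overshoots herd immunity. Finally, when the infection cost $r$ is large and maximal distancing would end the outbreak before herd immunity, we compute the costs of the equilibrium, of the best lockdown and of the societal optimum up to $O(\log r)$. The cost of anarchy is then of order $r$, and lockdowns recover only $O(\sqrt r)$ of it.

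\medskip\noindent
\textbf{Mathematics Subject Classification.} 92D30, 91A16, 91A65, 49K15

\medskip\noindent
\textbf{Keywords.} Epidemic control, SIR model, Mean Field Games, Stackelberg game, Cost of anarchy
\end{abstract}

\section*{Introduction}

During the COVID-19 pandemic, contacts fell because governments restricted them and because people were afraid of being infected. The instruments of a government facing such a population are mostly one-sided. Closures, curfews and fines make people meet less than they wish, but never more. The control that would be best for society is therefore not necessarily one that a lockdown can produce. This work determines the best outcome that a lockdown can produce, and how far it is from the societal optimum.

Voluntary distancing is naturally described by a Mean Field game \cite{HMC,LL}, see \cite{Reluga} for an early model. We use the formulation of Elie, Hubert and Turinici \cite{EHT}, who prove that a Nash equilibrium exists and compare it numerically with the societal optimum. They find a positive cost of anarchy. They also find that individuals begin their efforts \emph{before} a global planner would, and obtain a lower peak. They close by asking which levers, fines in particular, can bring the equilibrium closer to the optimum.

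The idea that selfish individuals may distance too much is known in economics. The closest work is that of Rachel \cite{Rachel}, in whose analytical model the equilibrium flattens the curve excessively, while the planner aims at avoiding the overshoot of herd immunity. The underlying externalities are also studied in \cite{FJS,GMP,PT}. In particular, Phelan and Toda \cite{PT} find numerically that, if a vaccine is far away, the planner encourages activity before herd immunity and discourages it afterwards. In a calibrated model with one state variable, Gonzalez-Eiras and Niepelt \cite{GEN} find small welfare gains when activity cannot be stimulated. In an estimated model, Bognanni et al.\ \cite{BHKM} identify the overshoot as the main externality that lockdowns correct. Equilibria are described analytically for a linear cost in \cite{Toxvaerd}, and for a quadratic cost paid in all compartments in \cite{SMYT}, which includes large infection cost asymptotics. Centralized control without behavioral response is treated in \cite{BDPV,KS}, among many others. Stackelberg and principal--agent formulations are developed in \cite{ACDL,HMPW,LD}, where the optimal policies are computed numerically. To our knowledge, the problem of an authority which can only restrict a forward-looking SIR population has not been solved.

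The difficulty is that the constraint on the authority depends on its own future policy: promising a safer future makes people more cautious today. Moreover, the problem is not convex. We consider an infinite horizon without vaccine or discounting, any strongly convex $\mathcal C^2$ effort cost, and an authority which selects the equilibrium if there are several. We obtain three results.
\begin{enumerate}[label=$(\roman*)$]
\item The best enforceable outcome is unique, time consistent, and has at most one switch: laissez-faire first, then the societal optimum from the state reached (Theorem \ref{thm:main}). The cost of anarchy is strictly positive as soon as there is some distancing at equilibrium.
\item A lockdown which improves on the equilibrium gains at most the cost of the infections it averts, hence at most the cost of the overshoot (Theorem \ref{thm:overshoot}).
\item If maximal distancing would end the outbreak before herd immunity, then the share of the cost of anarchy that lockdowns recover tends to zero as the infection cost grows, and the optimal lockdown starts only as herd immunity is reached (Theorem \ref{thm:large}). The limiting price of anarchy is explicit, and its supremum is $1.2984\ldots$
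\end{enumerate}
Along the way, we prove that the equilibrium and optimal prevalences, as functions of the number of recoveries, cross at most once, in the direction suggested by the experiments of \cite{EHT}.

Section \ref{sec:model} presents the model and Section \ref{sec:results} describes the optimal lockdown. Section \ref{sec:large} deals with large infection costs, and Section \ref{sec:finite} makes the link with a finite horizon. The proofs are gathered in Section \ref{sec:maths}, and Section \ref{sec:conclusion} discusses the limits of the results.

\section{Individual and public control of the epidemic}\label{sec:model}

\subsection{The model}

We start from the SIR model with recovery rate $\gamma$ and usual contact rate $\beta_0$. We measure time in units of $1/\gamma$ and contact rates in units of $\beta_0$, and we multiply the proportions of susceptible and infected by $\mathcal R_0=\beta_0/\gamma$. The state $z=(S,I)$ then follows
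\begin{equation}\label{eq:SIR}
\dot S=-\beta SI,\qquad \dot I=(\beta S-1)I,\qquad S_0,I_0>0,
\end{equation}
and \emph{the herd immunity threshold is $S=1$}. The contact rate $\beta$ belongs to the set $\Bc$ of measurable functions from $[0,\infty)$ to $[\bmin,1]$, where $0<\bmin<1$. Rates which agree almost everywhere are identified.

Set $N:=S+I$, so that $\dot N=-I$. We compare epidemics at equal numbers of recoveries
\[
\tau:=\int_0^t I_s\,\drm s=N_0-N_t ,
\]
a clock which goes back to \cite{KM} and is also used in \cite{SMYT}. An epidemic ends at $\tau_\infty=N_0-S_\infty$, and we set $I(\tau):=0$ for $\tau\ge\tau_\infty$. Dots denote derivatives in $t$. For functions along a path, primes denote derivatives in $\tau$.

\subsection{Individual viewpoint: the private cost of an infection}

An infection costs $r>0$, and a susceptible individual with contact rate $y$ pays $c(y)$ per unit of time. The following assumption, which is that of \cite{EHT} with the normalization $c(1)=0$, holds throughout.

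\begin{ass}\label{ass:cost}
The function $c$ is decreasing and of class $\mathcal C^2$ on $[\bmin,1]$, with $c''>0$ and $c(1)=0$.
\end{ass}

If the population uses $\beta\in\Bc$, an individual using $\alpha\in\Bc$ has the expected cost
\[
\Ck(\alpha,\beta):=\int_0^\infty\big(c(\alpha_t)+r\alpha_tI_t\big)\,\erm^{-\int_0^t\alpha_sI_s\drm s}\,\drm t .
\]
The societal cost is
\[
J(\beta):=S_0\,\Ck(\beta,\beta)=\int_0^\infty S_t\,c(\beta_t)\,\drm t+r(S_0-S_\infty).
\]
When $J(\beta)<\infty$, the \emph{private cost of an infection} is $r$ minus the cost that a susceptible individual still expects to pay:
\[
u_t:=\frac1{S_t}\Big(rS_\infty-\int_t^\infty S_s\,c(\beta_s)\,\drm s\Big)\le r.
\]
Thus $J(\beta)=S_0(r-u_0)$, and $u$ is the solution with limit $u_\infty=r$ of
\begin{equation}\label{eq:u}
\dot u=c(\beta)+\beta Iu,\qquad\text{or equivalently}\qquad \tfrac{\drm}{\drm t}(Su)=Sc(\beta).
\end{equation}
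For $x\in\mathbb R$, we define
\[
H(x):=\min_{y\in[\bmin,1]}\{c(y)+xy\},
\]
and we denote the unique minimizer by $b(x)$. It is the rate chosen when a unit of contact has the price $x$.

\subsection{Societal viewpoint: lockdowns}

\begin{defn}
A \emph{lockdown} is a cap $\ell\in\Bc$ on contact rates. A rate $\beta\le\ell$ in $\Bc$ is an \emph{equilibrium under $\ell$} if $\Ck(\beta,\beta)\le\Ck(\alpha,\beta)$ for all $\alpha\le\ell$ in $\Bc$. A \emph{Nash equilibrium} is an equilibrium under $\ell\equiv1$. A rate is \emph{enforceable} if it has finite cost and is an equilibrium under some lockdown.
\end{defn}

This covers all nonnegative fines which are nondecreasing in the contact rate and are not incurred at equilibrium. Indeed, lowering one's contacts is then never fined, so the equilibrium $\beta$ is also an equilibrium under the cap $\ell=\beta$. We will compare
\[
J_\Ps:=\inf_{\beta\in\Bc}J(\beta)\quad\le\quad J_\Ls:=\inf_{\beta\text{ enforceable}}J(\beta)\quad\le\quad J_\Ns:=J(\beta^\Ns),
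\]
where $\beta^\Ns$ is any Nash equilibrium. We do not need it to be unique. The \emph{cost of anarchy} is $J_\Ns-J_\Ps$.

\begin{lem}\label{lem:enf}
A rate $\beta$ of finite cost is an equilibrium under $\ell$ if and only if $\beta=\min\{\ell,b(Iu)\}$. It is therefore enforceable if and only if $\beta\le b(Iu)$. Nash equilibria exist and have finite cost.
\end{lem}

\section{The optimal lockdown}\label{sec:results}

\subsection{The societal optimum}

We first describe the benchmark of a planner who can impose any contact rate. Call \emph{extremal} a solution of \eqref{eq:SIR} coupled with
\begin{equation}\label{eq:planner}
\beta=b(Ip),\qquad \dot p=H(Ip)+\frac SI\,c(\beta),
\end{equation}
such that $p>0$, $S_\infty<1$ and $p_t\to r/(1-S_\infty)$.

\begin{prop}\label{prop:planner}
From each initial state $z$ there is exactly one extremal, and its contact rate $\beta^\Ps$ is the unique minimizer of $J$.
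\end{prop}

We denote by $P(z)$ and $U(z)$ the initial values of $p$ and $u$ on this \emph{societal optimum from $z$}. The number $P(z)$ is the \emph{social cost of an infection}. We set
\[
E(z):=S\,\big(P(z)-U(z)\big),\qquad \Omega:=\{z:\ E(z)\ge0\}.
\]

\begin{prop}\label{prop:cross}
\begin{enumerate}[label=$(\roman*)$]
\item Along the societal optimum, $\dot E=S^2c(\beta)/I\ge0$. In particular, the societal optimum from a state of $\Omega$ remains in $\Omega$ and is enforceable.
\item There is $\tau_c\in[0,\infty]$ such that $I^\Ps(\tau)\ge I^\Ns(\tau)$ for $\tau\le\tau_c$, and $I^\Ps(\tau)\le I^\Ns(\tau)$ for $\tau\ge\tau_c$.
\end{enumerate}
\end{prop}

\subsection{Main results}

\begin{thm}\label{thm:main}
For all $S_0,I_0,r>0$, exactly one enforceable rate $\beta^\Ls$ has the cost $J_\Ls$. There is a first time $t^\star<\infty$ at which its state belongs to $\Omega$, and the following holds.
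\begin{enumerate}[label=$(\roman*)$]
\item Before $t^\star$, individuals are unconstrained: $\beta^\Ls=b(Iu)$. From $t^\star$ on, $\beta^\Ls$ is the societal optimum from $z_{t^\star}$. It is an equilibrium under the lockdown equal to $1$ before $t^\star$ and to $\beta^\Ls$ afterwards.
\item For every $t$, the restriction of $\beta^\Ls$ to $[t,\infty)$ is the best enforceable rate from $z_t$.
\item If $\beta^\Ns\not\equiv1$, then $J_\Ls<J_\Ns$.
\end{enumerate}
\end{thm}

It is thus never optimal to impose a binding restriction during the first phase, even to influence expectations. By $(ii)$, the authority is never tempted to revise its announcement. The next result bounds what any lockdown can achieve, whichever equilibrium it induces.

\begin{thm}\label{thm:overshoot}
Let $\beta$ be enforceable with $J(\beta)\le J_\Ns$. Then $I(\tau)\le I^\Ns(\tau)$ for all $\tau$, so that neither the peak nor the total number of infections exceeds its equilibrium value. Moreover
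\begin{equation}\label{eq:overshoot}
J_\Ns-J(\beta)\ \le\ r\,(S_\infty-S^\Ns_\infty)\ \le\ r\,(1-S^\Ns_\infty).
\end{equation}
More generally, \eqref{eq:overshoot} holds for every rate of finite cost such that $I(\tau)\le I^\Ns(\tau)$ for all $\tau$.
\end{thm}

The quantity $1-S^\Ns_\infty$ is the overshoot of the equilibrium. The first inequality says that a beneficial lockdown never reduces the total cost of effort (see \cite{Burden} on the related burden of optimal control). Whenever the planner wants a higher prevalence than the equilibrium, a beneficial lockdown can only leave this gap unchanged or widen it.

\section{Cost of anarchy for a severe disease}\label{sec:large}

We now let $r\to\infty$, all other data being fixed. Let $\bar S$ be the value of $S_\infty$ for $\beta\equiv\bmin$. We assume that $\bar S>1$, \textit{i.e.}, permanent maximal distancing would end the outbreak before herd immunity. This holds if $1<S_0<1/\bmin$ and $I_0$ is small. One always has $\bmin\bar S<1$, so that we can define
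\[
\kappa:=-c'(1)\ge0,\qquad K(s):=\int_1^s\frac{c(1/y)}{|c'(1/y)|}\,\drm y\quad(1\le s\le\bar S),\qquad \bar K:=K(\bar S)>0 .
\]

\begin{thm}\label{thm:large}
Assume $\bar S>1$. As $r\to\infty$, uniformly over Nash equilibria,
\begin{align*}
J_\Ns&=\big(S_0-\erm^{-\bar K}\big)\,r+\erm^{-\bar K}\sqrt{2\kappa r}+O(\log r),\\
J_\Ls&=\big(S_0-\erm^{-\bar K}\big)\,r+O(\log r),\\
J_\Ps&=(S_0-1)\,r+O(\log r).
\end{align*}
The optimal lockdown satisfies $S_{t^\star}\to1$ and $\liminf t^\star/r>0$. For large $r$, we have $I^\Ps(\tau)>I^\Ns(\tau)$ for some $\tau$, and if $\kappa>0$ the opposite strict inequality holds at some later $\tau$.
\end{thm}

At equilibrium, fear keeps the prevalence of order $1/r$. Reaching herd immunity then requires efforts during a time of order $r$, whereas efforts during a time $O(\log r)$ suffice for the planner. Restrictions remove the cost of the overshoot, but not the cost of this long plateau.

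\begin{cor}\label{cor:poa}
If $\bar S>1$, then $(J_\Ns-J_\Ls)/(J_\Ns-J_\Ps)=O(r^{-1/2})$ and
\[
\lim_{r\to\infty}\frac{J_\Ns}{J_\Ps}=\lim_{r\to\infty}\frac{J_\Ls}{J_\Ps}=\frac{S_0-\erm^{-\bar K}}{S_0-1}.
\]
The supremum of this limit over all data with $\bar S>1$ is $\max_{y>0}(1+1/y)(1-\erm^{-y})=1.2984\ldots$
\end{cor}

In the experiments of \cite{EHT}, $c(y)$ is proportional to $1/y-1$, and $(S_0,I_0,\bmin)=(1.98,0.02,0.25)$ in our units. Then $\bar S\approx1.96$ and $\bar K=\log\bar S-1+1/\bar S\approx0.183$, so that the limit is about $1.17$.

\section{The finite horizon model}\label{sec:finite}

In \cite{EHT}, costs are counted up to a large time $T$. Let $J^T_\Ps$ and $J^T_\Ls$ be the optimal costs when the integral defining $\Ck$ is stopped at $T$. Our model is the limit of this one.

\begin{prop}\label{prop:finite}
For fixed data, $J^T_\Ps\to J_\Ps$ and $J^T_\Ls\to J_\Ls$ as $T\to\infty$. Every sequence of Nash equilibria with horizons tending to infinity has a subsequence which converges locally uniformly to a Nash equilibrium with infinite horizon, with convergence of the costs.
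\end{prop}

\section{Mathematical details}\label{sec:maths}

\subsection{Preliminaries}

Set $\bar x:=-c'(\bmin)$. The function $H$ is concave and strictly increasing, with $H(0)=0$ and $H'=b$. The function $b$ is nonincreasing and $L$-Lipschitz, with $L:=1/\min c''$. It equals $1$ on $(-\infty,\kappa]$ and $\bmin$ on $[\bar x,\infty)$, and $c'(b(x))=-x$ on $[\kappa,\bar x]$. The function
\[
h(x):=H(x)/x=\int_0^1b(sx)\,\drm s
\]
is nonincreasing and Lipschitz. For $x\ge0$,
\[
\bmin\le b(x)\le h(x)\le1,\qquad 1-b(x)\le Lx,\qquad c(b(x))=x\,(h(x)-b(x))\le Lx^2 .
\]

Along any path, $\int_0^\infty I\,\drm t\le N_0$. Hence $I_t\to0$ and $S_\infty\ge S_0\erm^{-N_0}>0$. Moreover,
\begin{equation}\label{eq:herd}
J(\beta)<\infty\quad\Longrightarrow\quad S_\infty\le1.
\end{equation}
Indeed, $\log I_t\to-\infty$ forces the set $\{\beta<1/S_\infty\}$ to have infinite measure, which has an infinite cost if $S_\infty>1$.

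Let $\Phi(S):=S-1-\log S$ and $Q:=I+\Phi(S)$. Then
\begin{equation}\label{eq:Q}
\dot Q=-(1-\beta)I .
\end{equation}
Let $\Sigma(z)\in(0,1]$ solve $\Phi(\Sigma)=Q$, and let $\omega(z):=S+I-\Sigma(z)$. Since $\Phi(S)\ge(1-S)^2/2$ on $(0,1]$, every path satisfies
\begin{equation}\label{eq:tail}
S_\infty\ge\Sigma(z_t)\ge1-\sqrt{2Q_t},\qquad \int_t^\infty I_s\,\drm s\le\omega(z_t).
\end{equation}
The function $\omega$ is continuous up to $I=0$, and vanishes at $(s,0)$ for $0<s\le1$.

The \emph{laissez-faire path} with parameter $a>0$ is the solution of \eqref{eq:SIR}--\eqref{eq:u} with $\beta=b(Iu)$ and $u_0=a$. With $N=N_0-\tau$, it solves
\begin{equation}\label{eq:LF}
(\log S)'=-b\big((N-S)u\big),\qquad(\log u)'=h\big((N-S)u\big).
\end{equation}
Therefore
\begin{equation}\label{eq:LFbound}
a\le u_t\le u_\infty\le\min\big\{a\,\erm^{N_0},\ u_t\,\erm^{\omega(z_t)}\big\}.
\end{equation}
Its cost is finite by \eqref{eq:u}, so that $S_\infty\le1$. In fact $S_\infty<1$, because $\dot Q\ge-LIuQ$ implies $Q_\infty>0$.

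\begin{proof}[Proof of Lemma \ref{lem:enf}]
Let $q_t:=\exp(-\int_0^t\alpha I\,\drm s)$, so that $\Ck(\alpha,\beta)=\int_0^\infty q\,c(\alpha)\,\drm t+r(1-q_\infty)$. Integrating the derivative of $qu$ gives
\begin{equation}\label{eq:verif}
\Ck(\alpha,\beta)-\Ck(\beta,\beta)=\int_0^\infty q\,\big[c(\alpha)+\alpha Iu-c(\beta)-\beta Iu\big]\,\drm t .
\end{equation}
The unique minimizer of $c(y)+yIu$ on $[\bmin,\ell]$ is $\min\{\ell,b(Iu)\}$, which proves the characterization.

A Nash equilibrium has finite cost, since $\alpha\equiv1$ costs at most $r$. Nash equilibria are thus exactly the laissez-faire paths with $u_\infty=r$. For fixed $t$, the pair $(z_t,u_t)$ is continuous in $a$, and for fixed $a$ we have $\omega(z_t)\to0$. By \eqref{eq:LFbound}, the map $a\mapsto u_\infty$ is continuous and takes the value $r$ in $[r\erm^{-N_0},r]$.
\end{proof}

\begin{lem}\label{lem:comp}
Consider a path and a positive, locally absolutely continuous function $u$ which satisfy \eqref{eq:LF} almost everywhere with both equalities replaced by $\ge$. Let $(\hat S,\hat u)$ be a laissez-faire path. If $S\ge\hat S$ and $u\ge\hat u$ at some $\tau_0<\min\{\tau_\infty,\hat\tau_\infty\}$, then $\tau_\infty\le\hat\tau_\infty$ and these inequalities hold on $[\tau_0,\tau_\infty)$.
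\end{lem}

\begin{proof}
On $\{S<N\}$, the right-hand sides of \eqref{eq:LF} are locally Lipschitz. The first is nondecreasing in $u$ and the second is nondecreasing in $S$. The system is thus cooperative, and Kamke's argument applies (see \cite{Smith}): the sum $m$ of the negative parts of $\log(S/\hat S)$ and $\log(u/\hat u)$ satisfies $m'\le Cm$ locally, and so remains zero. Then $\hat I\ge I$, so that the laissez-faire path cannot end first.
\end{proof}

This lemma applies to any positive solution of \eqref{eq:u} with $\beta\le b(Iu)$. It also applies to an extremal, with $p$ in place of $u$.

\subsection{Analysis of the societal optimum}

For a solution of \eqref{eq:SIR} and \eqref{eq:planner}, set $x:=Ip$ and $v:=p(1-Sh(x))=(x-SH(x))/I$. Direct differentiation gives
\begin{equation}\label{eq:ident}
\dot x=x\,\big(Nh(x)-1\big),\qquad \dot v=H(x),\qquad \tfrac{\drm}{\drm t}(Sp)=SNc(\beta)/I .
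\end{equation}
In particular $x$ has a constant sign. On an extremal, $x\to0$ and $v$ increases strictly to $r$. We write $\rho:=S/I$, and
\[
W(z):=\sup_{\beta\in\Bc}\Big\{rS_\infty-\int_0^\infty Sc(\beta)\,\drm t\Big\}
\]
for paths starting from $z$. The supremum is attained. Indeed, along a weak-$*$ convergent maximizing sequence the paths converge locally uniformly, $S_\infty=\inf_tS_t$ is upper semicontinuous, and the integral is lower semicontinuous by convexity. Proposition \ref{prop:planner} therefore follows from the next two lemmas.

\begin{lem}\label{lem:nec}
Every minimizer of $J$ is the contact rate of an extremal. Moreover, there is a function $\Psi\le W$, of class $\mathcal C^1$ near $z_0$, such that $\Psi(z_0)=W(z_0)$ and $(\partial_S-\partial_I)\Psi(z_0)=p_0$.
\end{lem}

\begin{proof}
\emph{Step 1: $S_\infty<1$.} Otherwise $S_\infty=1$ by \eqref{eq:herd}, and $Q_t\to0$. As $\dot Q\ge-(1-\beta)Q$, we get $\int_0^\infty(1-\beta)\,\drm t=\infty$. Since $c(\beta)\ge\kappa(1-\beta)$ and the cost is finite, we must have $\kappa=0$. Also, both $\{\beta<1\}$ and $\{\beta>\bmin\}$ have positive measure.

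The cost of effort is $\int\rho\,c(\beta)\,\drm\tau$, and $(\log S)'=-\beta$. Perturb $\beta(\tau)$ in a feasible bounded direction $\eta$, with zero integral and compact support in $[0,\tau_\infty)$. This does not change $S_\infty$. After an integration by parts, optimality gives
\[
\int\big(\rho\,c'(\beta)+M\big)\,\eta\,\drm\tau\ge0,\qquad M(\tau):=\int_0^\tau\frac{N}{I}\,\rho\,c(\beta).
\]
Hence there is a constant $m$ such that $\rho c'(\beta)+M+m$ is nonpositive a.e.\ on $\{\beta>\bmin\}$ and nonnegative a.e.\ on $\{\beta<1\}$. This means that $p:=(M+m)/S$ solves \eqref{eq:planner}. Since $\beta\not\equiv1$, we have $x>0$.

As $N\ge1$, \eqref{eq:ident} gives $\dot x\ge-Lx^2$, so that $x_s\ge(1/x_t+L(s-t))^{-1}$ for $s\ge t$. Since $\dot v\ge\bmin x$, it follows that $v\to\infty$. Since $\kappa=0$, we have $c(b(x))\ge\varepsilon\min\{x,1\}^2$ for some $\varepsilon>0$, and thus
\[
G_t:=\int_t^\infty Sc(\beta)\,\drm s\ \ge\ \varepsilon\int_t^\infty\min\{x_s,1\}^2\,\drm s\ \ge\ \frac\varepsilon L\min\{x_t,1\}.
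\]
In particular $x\to0$. Now $Iv=x(1-Sh(x))\le Lx^2$, so that $I=o(x^2)$. Therefore $\sqrt{I_t}=o(G_t)$ and $0\le S_t-1\le\int_t^\infty I\,\drm s=o(G_t)$, whence $\sqrt{Q_t}=o(G_t)$. Switching to $\beta\equiv1$ at time $t$ saves $G_t$ and, by \eqref{eq:tail}, costs at most $r\sqrt{2Q_t}$. For large $t$ this contradicts optimality.

\emph{Step 2: the adjoint equation.} Let $\Psi_t(z)\le W(z)$ be the value of $rS_\infty-\int Sc$ when the control $\beta_{t+\cdot}$ is applied from $z$. For $z$ near $z_t$, Step 1 shows that $S$ eventually falls below a constant less than $1$, so that $I$ decays exponentially, uniformly in $z$. The linearization of \eqref{eq:SIR} is
\[
\delta\dot S=-\beta S\,\delta I-\beta I\,\delta S,\qquad \delta\dot I=(\beta S-1)\,\delta I+\beta I\,\delta S.
\]
Without the exponentially small terms $\beta I\,\delta S$, its propagator is bounded. By Gronwall's lemma it is bounded with them as well. Then $\delta I$ decays exponentially and $\delta S$ converges, locally uniformly in $z$. As $\int c(\beta)\,\drm t<\infty$, the function $\Psi_t$ is $\mathcal C^1$ near $z_t$, and $(v_t,v_t-p_t):=\nabla\Psi_t(z_t)$ is bounded in $t$. The variation equal to $(1,0)$ at time $t$ satisfies $\delta S=1+O(I_t)$ afterwards, so that $v_t\to r$.

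For every $T$, the control maximizes $\Psi_T(z_T)-\int_0^TSc(\beta)\,\drm t$ among nearby paths. Pontryagin's principle holds with the costate $\nabla\Psi_t(z_t)$ and the Hamiltonian $I(p-v)-S(c(\beta)+\beta Ip)$. It gives
\[
\beta=b(Ip),\qquad\dot v=H(Ip),\qquad\dot p-\dot v=p-v-\beta Sp .
\]
The maximized Hamiltonian $I(p-v)-SH(Ip)$ is constant and tends to $0$, so it vanishes. This yields \eqref{eq:planner} and $v=p(1-Sh(Ip))$. Hence $p_t\to r/(1-S_\infty)$, and $p>0$ by \eqref{eq:ident}. We take $\Psi:=\Psi_0$.
\end{proof}

\begin{lem}\label{lem:uniq}
There is at most one extremal from each state.
\end{lem}

\begin{proof}
Set $\psi:=Nh(x)-1=\dot x/x$. At a zero of $\psi$ we have $\dot\psi=-Ih(x)<0$, and $\psi\to S_\infty-1<0$. Thus $x$ increases on a possibly empty initial interval and then decreases. Suppose that two extremals from the same state have $x_1(0)>x_2(0)$, and let $\hat\tau$ be the point where $x_2$ is maximal.

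\emph{Step 1: before $\hat\tau$.} The functions $A:=\log(x_1/x_2)$ and $D:=\log(S_1/S_2)$ of $\tau$ satisfy
\[
A'=\frac{N\,(h(x_1)-h(x_2))}{I_1}+\psi_2\,\frac{S_1-S_2}{I_1I_2},\qquad D'=b(x_2)-b(x_1).
\]
As $\psi_2\ge0$, this reads $A'=-k_1A+k_2D$ and $D'=k_3A$, with locally bounded $k_i\ge0$. Hence $A>0$ and $D\ge0$. In particular $x_1>x_2\ge x_2(0)$, so that the first extremal ends after $\hat\tau$. At $\hat\tau$ we have $x_1>x_2$, $I_1\le I_2$ and $\psi_1\le\psi_2\le0$. The identity $v=H(x)-x\psi/I$ gives $v_1(\hat\tau)>v_2(\hat\tau)>0$.

\emph{Step 2: after $\hat\tau$.} Both extremals now satisfy $S\bmin<Nh(x)\le1$. For $0<S<1/\bmin$ and $I,v>0$, the convex function $x-SH(x)$ vanishes at $0$ and tends to infinity. It thus takes the value $Iv$ at a unique $X(S,I,v)>0$, with a positive derivative. So $X$ is $\mathcal C^1$ and increasing in $v$. The number $Y:=H(X)/I$ satisfies $X=I(v+SY)$, that is,
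\[
1=\frac{H\big(I(v+SY)\big)}{IY}=h\big(I(v+SY)\big)\Big(\frac vY+S\Big).
\]
The middle expression is increasing in $v$ and $S$. The last one is strictly decreasing in $Y$ and nonincreasing in $I$. Hence $Y$ is nondecreasing in $v$ and $S$, and nonincreasing in $I$. Both extremals solve
\[
(\log S)'=-b\big(X(S,N-S,v)\big),\qquad v'=Y(S,N-S,v),
\]
which is therefore cooperative. As in Lemma \ref{lem:comp}, the first extremal ends no later than the second, and $S_1\ge S_2$, $v_1\ge v_2$ until then. Consequently $v_1-v_2$ is nondecreasing, and $v_1>v_2$.

\emph{Step 3: $v$ as a clock.} By \eqref{eq:ident}, $\drm x/\drm v=N-1/h(x)$. By Step 2, the first extremal reaches each level $v\in[v_1(\hat\tau),r)$ at a smaller $\tau$ than the second, hence with a larger $N$. At the level $v_1(\hat\tau)$ we have $x_1=x_1(\hat\tau)>\max x_2$. Since $1/h$ is Lipschitz, Gronwall's lemma shows that $x_1(v)-x_2(v)$ stays bounded away from $0$ as $v\uparrow r$. This is absurd, because both terms tend to $0$.
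\end{proof}

A tail of an extremal is an extremal. Along the societal optimum we thus have $p_t=P(z_t)$ and $u_t=U(z_t)=W(z_t)/S_t$.

\begin{proof}[Proof of Proposition \ref{prop:cross}]
$(i)$ Subtract \eqref{eq:u} from the last identity of \eqref{eq:ident}. In $\Omega$ we have $\beta=b(Ip)\le b(Iu)$, and Lemma \ref{lem:enf} applies.

$(ii)$ Let $D:=\log(S^\Ps/S^\Ns)$, as long as neither epidemic has ended. If $D\le0$ throughout, take $\tau_c=\infty$. Otherwise let $\tau_c:=\inf\{D>0\}$. There are points arbitrarily close to $\tau_c$ with $D>0$ and $D'>0$. At such a point $I^\Ps<I^\Ns$ and $I^\Ps p>I^\Ns u^\Ns$, so that $p>u^\Ns$. Lemma \ref{lem:comp} gives $I^\Ps\le I^\Ns$ from this point on.
\end{proof}

\begin{lem}\label{lem:end}
For each $s\in(0,1]$, we have $E>0$ at all states close enough to $(s,0)$.
\end{lem}

\begin{proof}
Along the extremal from $z=(S,I)$, \eqref{eq:planner} gives $0\le p'\le p+LSp^2$. Hence $(1/p)'\ge-1/P(z)-LS$. Integrating and using \eqref{eq:tail}, we obtain
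\[
\frac{1-\omega(z)}{P(z)}\le\frac{1-\Sigma(z)}r+LS\,\omega(z).
\]
As $z\to(s,0)$, we get $\limsup1/P(z)\le(1-s)/r<1/r$, whereas $U\le r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: relaxation.} Given $\beta\in\Bc$ and $a>0$, let $u$ solve \eqref{eq:u} with $u_0=a$. This function is increasing. Call the pair $(\beta,a)$ \emph{admissible} if $\beta\le b(Iu)$ and $u\le r$. The cost is then finite, and
\begin{equation}\label{eq:adm}
S_tu_t=S_\infty u_\infty-\int_t^\infty Sc(\beta)\,\drm s\le rS_\infty-\int_t^\infty Sc(\beta)\,\drm s\le W(z_t).
\end{equation}
By Lemma \ref{lem:enf}, enforceable rates with $u_0>0$, which include Nash equilibria, are the admissible pairs with $u_\infty=r$. Their cost is $S_0(r-a)$. Enforceable rates with $u_0\le0$ cost more and can be ignored.

Let $a^\star\le r$ be the supremum of $a$ over admissible pairs. Along a maximizing sequence, we may assume that $\beta^n$ and $c(\beta^n)$ converge weakly-$*$ to $\beta$ and $\tilde c\ge c(\beta)$, and that $(z^n,u^n)$ converges locally uniformly to $(z,\tilde u)$. Then $\dot{\tilde u}=\tilde c+\beta I\tilde u$, $\beta\le b(I\tilde u)$ and $\tilde u\le r$. The solution of \eqref{eq:u} with $u_0=a^\star$ satisfies $u\le\tilde u$. As $b$ is nonincreasing, $(\beta,a^\star)$ is admissible. We call such a pair \emph{optimal}, and we fix an arbitrary one.

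\emph{Step 2: reduction to a compact interval.} By \eqref{eq:herd} and Lemma \ref{lem:end}, there is $T>0$ such that $E>0$ in a neighborhood of $z_T$. Let $\tau_1$ be the corresponding value of $\tau$, and let $\Psi$ be given by Lemma \ref{lem:nec} at $z_T$. Use the variables $\sigma:=-\log S$ and $n:=Su$, and view $\rho=S/(N-S)$ as a function of $(\tau,\sigma)$. In this proof $x:=Iu=n/\rho$. The dynamics and the constraint on $\beta$ become
\begin{equation}\label{eq:ocp}
\sigma'=\beta,\qquad n'=\rho\,c(\beta),\qquad\beta=\bmin+\theta\,\big(b(x)-\bmin\big),\qquad\theta\in[0,1].
\end{equation}
For our pair, we choose $\theta=0$ wherever $\beta=\bmin$.

Take a uniformly close solution of \eqref{eq:ocp} on $[0,\tau_1]$, with the same $\sigma(0)$ and with
\begin{equation}\label{eq:term}
n\le\Psi\big(\erm^{-\sigma},N-\erm^{-\sigma}\big)\quad\text{at }\tau_1 .
\end{equation}
Continue it by the societal optimum. Along this continuation $u\le U\le\min\{r,P\}$, so we obtain an admissible pair. Our pair satisfies \eqref{eq:term} by \eqref{eq:adm}. It therefore maximizes $n(0)$ locally, subject to \eqref{eq:ocp}--\eqref{eq:term}.

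\emph{Step 3: multipliers.} The dynamics \eqref{eq:ocp} is continuous, and Lipschitz in the state near our path, uniformly in $\theta$. The nonsmooth maximum principle (\cite{Clarke}, \cite[Theorem 6.2.1]{Vinter}) provides an absolutely continuous $(\mu,\lambda)\not\equiv0$ with the following properties, where $\mathcal H:=\mu\beta+\lambda\rho\,c(\beta)$.
\begin{itemize}
\item Almost everywhere, $\theta$ minimizes $\mathcal H$, and $-(\mu',\lambda')$ belongs to the Clarke gradient of $\mathcal H$ with respect to $(\sigma,n)$.
\item We have $(\mu,\lambda)(\tau_1)=\nu\,(S_TP(z_T),1)$, where $\nu\ge0$, and $\nu=0$ if \eqref{eq:term} is strict.
\end{itemize}
Here the cost multiplier equals $\lambda(0)$, because $n(0)$ is free, so that nontriviality does reduce to $(\mu,\lambda)\not\equiv0$. If $\nu=0$, Gronwall's lemma gives $(\mu,\lambda)\equiv0$. We can thus take $\nu=1$, and \eqref{eq:term} is an equality. By \eqref{eq:adm} and Proposition \ref{prop:planner}, the rate $\beta$ is the societal optimum from $z_T$ after $T$, and
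\begin{equation}\label{eq:noslack}
u_\infty=r\quad\text{for every optimal pair.}
\end{equation}
Optimal pairs are therefore exactly the enforceable rates of minimal cost, and $J_\Ls=S_0(r-a^\star)$.

\emph{Step 4: a single switch.} Set $Z:=\mu+\lambda\rho\,c'(\beta)$. We have $\partial_\sigma\rho=-\rho N/I$ and $\partial_\sigma x=xN/I$. By the chain rule, for almost every $\tau$ there is $k\in[0,L]$, with $-k\in\theta\,\partial b(x)$, such that
\begin{equation}\label{eq:adj}
\lambda'=\frac{kZ}\rho,\qquad\mu'=\frac NI\big(\lambda\rho\,c(\beta)+kZx\big).
\end{equation}
The last bracket equals $(\lambda n)'$. Hence the switching function $e:=\mu-\lambda n$ satisfies
\begin{equation}\label{eq:e}
e'=\rho\,\big(\lambda\rho\,c(\beta)+kZx\big).
\end{equation}

The rate $\beta$ minimizes $y\mapsto\mu y+\lambda\rho\,c(y)$ on $[\bmin,b(x)]$. If $\beta>\bmin$, this forces $Z\le0$. If $\beta=\bmin$, then $\theta=k=0$. So $kZ\le0$ in all cases, $\lambda$ is nonincreasing, and $\lambda\ge1$. The minimized function is then strictly convex. With $\pi:=\mu/(\lambda S)$, we obtain
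\begin{equation}\label{eq:max}
\beta=b\big(I\max\{u,\pi\}\big),\qquad e=\lambda S\,(\pi-u).
\end{equation}
Suppose that $kZ\ne0$. Then $Z<0$, so that $\beta=b(x)$. Also $k\neq0$, so that $x\in[\kappa,\bar x]$ and $c'(\beta)=-x$. This gives $Z=e$. Writing $e^-:=\max\{-e,0\}$, we have proved that
\begin{equation}\label{eq:kZ}
-Le^-\le kZ\le0 .
\end{equation}
By \eqref{eq:e}, $e'\ge-Ce^-$. Thus, once $e$ is nonnegative, it remains so. Since $e(\tau_1)=E(z_T)>0$, there is $\tau^\star\in[0,\tau_1)$ such that $e<0$ on $[0,\tau^\star)$ and $e\ge0$ on $[\tau^\star,\tau_1]$. Let $t^\star$ be the corresponding time.

Before $t^\star$, \eqref{eq:max} gives $\beta=b(Iu)$. On $[\tau^\star,\tau_1]$ we have $kZ=0$, $\lambda=1$ and $\beta=b(I\pi)$, and \eqref{eq:adj} shows that $\pi$ solves \eqref{eq:planner}. As $\pi(\tau_1)=P(z_T)$, the whole path after $t^\star$ is an extremal. By Proposition \ref{prop:planner}, it is the societal optimum from $z_{t^\star}$. In particular $E(z_{t^\star})=e(\tau^\star)\ge0$, with equality if $t^\star>0$.

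\emph{Step 5: uniqueness and time consistency.} Fix $t$. Suppose that some enforceable rate from $z_t$ is strictly better than the tail of $\beta$, \textit{i.e.}, its initial private cost exceeds $u_t$. Substitute it for this tail. The solution of \eqref{eq:u} issued from $u_t$ stays below the private cost of the new tail, and their difference does not decrease. We obtain an optimal pair with $u_\infty<r$, which contradicts \eqref{eq:noslack}. So every tail of $\beta$ is a best enforceable rate.

By Proposition \ref{prop:cross}, $\beta$ is thus the societal optimum from $z_t$ as soon as $z_t\in\Omega$. Two optimal pairs follow the laissez-faire path with parameter $a^\star$ until the earlier of their switching times. The state is then in $\Omega$, so they also coincide afterwards. This proves uniqueness and $(ii)$.

Suppose that $z_t\in\Omega$ for some $t<t^\star$. Since $E(z_{t^\star})=0$, Proposition \ref{prop:cross} gives $c(\beta)=0$ on $[t,t^\star]$. By \eqref{eq:e} and \eqref{eq:kZ}, $|e'|\le C|e|$ there. As $e(\tau^\star)=0$, the function $e$ vanishes on this interval, which is false. So $t^\star$ is the first time in $\Omega$, and $(i)$ follows with Lemma \ref{lem:enf}.

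\emph{Step 6: strict improvement.} Suppose that $J_\Ls=J_\Ns$ and $\beta^\Ns\not\equiv1$. By uniqueness $\beta^\Ns=\beta^\Ls$, so that $b(Iu)=b(Ip)$ on $[t^\star,\infty)$. If $\kappa=0$, this is impossible, since $0<Iu<Ip<\bar x$ for large $t$. If $\kappa>0$, the time $t_1:=\sup\{t:\beta^\Ns_t<1\}$ is positive and finite, and $Iu=\kappa$ at $t_1$. The function $E(z_t)$ is constant, hence positive, from $\max\{t_1,t^\star\}$ on. By the end of Step 4, this forces $t^\star<t_1$. Then $Ip>\kappa$ at $t_1$, so that $b(Ip)<1=b(Iu)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:overshoot}}

If $\beta$ is enforceable and $J(\beta)\le J_\Ns$, then $u_0\ge u_0^\Ns>0$, and Lemma \ref{lem:comp} gives $I\le I^\Ns$.

Now let $\beta$ be any rate of finite cost with $I\le I^\Ns$. On $[0,\tau_\infty)$, the definition of $H$ gives
\[
(u^\Ns)'=\frac{H(I^\Ns u^\Ns)}{I^\Ns}\le\frac{c(\beta)}{I}+\beta u^\Ns,\qquad\text{while}\qquad u'=\frac{c(\beta)}I+\beta u .
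\]
As $S'=-\beta S$, the function $S\,(u-u^\Ns)$ is nondecreasing. Since $(u^\Ns)'\le u^\Ns\le r$, we deduce
\[
J_\Ns-J(\beta)=S_0(u_0-u^\Ns_0)\le S_\infty\big(r-u^\Ns(\tau_\infty)\big)\le S_\infty\,r\,(\tau^\Ns_\infty-\tau_\infty)=S_\infty\,r\,(S_\infty-S^\Ns_\infty).
\]
We conclude with \eqref{eq:herd}. \qed

\subsection{Large infection cost}

In this subsection $\bar S>1$. The constants $C,\varepsilon>0$ depend only on $c$, $\bmin$, $S_0$ and $I_0$, and may change from line to line.

\begin{lem}\label{lem:layer}
As $a\to\infty$, the laissez-faire path with parameter $a$ has the following properties.
\begin{enumerate}[label=$(\roman*)$]
\item There is $\tau_a=N_0-\bar S+O(1/a)$ such that $\beta=\bmin$ before $\tau_a$, and $I\le\bar x/a$ afterwards.
\item As long as $N\ge1$, we have uniformly $Su=S_0a\,\erm^{\bar K-K(\min\{N,\bar S\})}+O(\log a)$.
\item $S_\infty u_\infty=S_0a\,\erm^{\bar K}+O(\log a)$ and $1-S_\infty=\sqrt{2\kappa/u_\infty}+O(1/a)$.
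\end{enumerate}
\end{lem}

\begin{proof}
Set $x:=Iu$ and $g:=h-b$, a Lipschitz function with values in $[0,1]$. By \eqref{eq:LF},
\begin{equation}\label{eq:fast}
\big(\log(Su)\big)'=g(x)=\frac{c(b(x))}x,\qquad x'=u\,\big(Nb(x)-1\big)+x\,g(x).
\end{equation}

$(i)$ Since $u\ge a$, we have $\beta=\bmin$ whenever $I\ge\bar x/a$. Let $\tau_a$ be the first point where $I=\bar x/a$. Before it, $I=N_0-\tau-S_0\erm^{-\bmin\tau}$. This concave function vanishes at $\bar\tau:=N_0-\bar S$, where its slope $\bmin\bar S-1$ is negative, and it is at least $I_0(1-\tau/\bar\tau)$ on $[0,\bar\tau]$. Hence $0\le\bar\tau-\tau_a\le C/a$. For large $a$ we have $\bmin S<1$ after $\tau_a$, so that $I$ cannot exceed $\bar x/a$ again. By \eqref{eq:LFbound}, $x\le C$ after $\tau_a$.

$(ii)$ On $[0,\tau_a]$ we have $x\ge\max\{\bar x,\varepsilon a(\bar\tau-\tau)\}$, and thus $\int_0^{\tau_a}g(x)\,\drm\tau=O(a^{-1}\log a)$.

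Let $\tau_h:=N_0-1<\tau_\infty$. On $[\tau_a,\tau_h]$, define $\xi:=-c'(1/N)$. It satisfies $Nb(\xi)=1$, $-C\le\xi'<0$ and $\kappa\le\xi\le\bar x-\varepsilon$. The difference $w:=x-\xi$ is positive at $\tau_a$, and $w'>0$ wherever $w=0$, by \eqref{eq:fast}. So $0\le w\le C$. The slope of $b$ is at most $-1/\max c''$ on $[\kappa,\bar x]$, so that $Nb(x)-1\le-\varepsilon w$. Hence $w'\le-\varepsilon aw+C$, and
\begin{equation}\label{eq:w}
0\le w(\tau)\le C\erm^{-\varepsilon a(\tau-\tau_a)}+C/a .
\end{equation}
Replacing $g(x)$ by $g(\xi)=c(1/N)/|c'(1/N)|$ thus changes its integral by $O(1/a)$. Integrating \eqref{eq:fast} gives $(ii)$.

$(iii)$ By \eqref{eq:w}, $x(\tau_h)=\kappa+O(1/a)$. After $\tau_h$ we have $x'=u(Sb+Ih-1)\le u(N-1)\le0$, so that $g(x)\le1-\beta\le C/a$. With $(ii)$, this gives the first formula.

Let $\delta:=1-S_\infty=\tau_\infty-\tau_h$. At $\tau_h$ we have $Q=I+\Phi(1-I)=I+O(a^{-2})$, so that $\delta^2\le C/a$ by \eqref{eq:tail}. By \eqref{eq:Q}, $\Phi(1-\delta)=Q(\tau_h)+O(\delta/a)$. Moreover $u(\tau_h)=u_\infty(1+O(\delta))$, so that
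\[
I(\tau_h)=\frac{x(\tau_h)}{u(\tau_h)}=\frac{\kappa}{u_\infty}+O\Big(\frac\delta a+\frac1{a^2}\Big).
\]
Since $\Phi(1-\delta)=\delta^2/2+O(\delta/a)$, we obtain $\delta^2-d^2=O(\delta/a+a^{-2})$, with $d:=\sqrt{2\kappa/u_\infty}$. If $\delta+d\ge1/a$, dividing by $\delta+d$ gives $\delta-d=O(1/a)$. Otherwise this estimate is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{The equilibrium.} Here $u_\infty=r$ and $r\erm^{-N_0}\le a\le r$. Lemma \ref{lem:layer}$(iii)$ gives
\begin{equation}\label{eq:nashover}
1-S^\Ns_\infty=\sqrt{2\kappa/r}+O(1/r),\qquad S_0a=\erm^{-\bar K}\big(r-\sqrt{2\kappa r}\big)+O(\log r).
\end{equation}
The expansion of $J_\Ns=S_0(r-a)$ follows.

\emph{The planner.} We use a late maximal effort aimed at the herd immunity threshold, in the spirit of \cite{BDPV,Rachel}. The function $F(z):=S+I-1-(\log S)/\bmin$ is conserved when $\beta=\bmin$. The function $F(\cdot,0)$ vanishes at $1$ and decreases on $[1,1/\bmin]$, so that $F(z_0)=F(\bar S,0)<0$. The curve
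\[
\Gamma:=\{F=0,\ 1<S\le S_0\}
\]
is the forward orbit, for $\beta\equiv\bmin$, of the state $(S_0,I_0-F(z_0))$. This orbit converges exponentially fast to $(1,0)$. From any point of $\Gamma$, using $\bmin$ during a time $C\log r$ therefore leads to a state with $S>1$, $Q\le r^{-2}$ and $\omega\le C/r$. We call this the \emph{final effort}. Its cost $\int Sc$ is at most $C\log r$.

Let $z$ satisfy $F(z)<0$ and $1<S\le S_0$. As $F(1,I)>0$, any path from $z$ with $S_\infty<1$ meets $\Gamma$. Use $\beta=1$ until $\Gamma$, then the final effort, then $\beta=1$ again. By \eqref{eq:tail},
\begin{equation}\label{eq:W}
W(z)\ge r-C\log r .
\end{equation}
Since $W\le r$ by \eqref{eq:herd}, the expansion of $J_\Ps=rS_0-W(z_0)$ follows.

\emph{The lockdown.} We have $r\erm^{-N_0}\le a^\star\le r$. By Lemma \ref{lem:comp} and \eqref{eq:herd}, the laissez-faire path with parameter $a^\star$ satisfies $u\le r$ as long as $N\ge1$. At $N=1$, Lemma \ref{lem:layer}$(ii)$ gives $S_0a^\star\erm^{\bar K}\le r+C\log r$.

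Conversely, define $a$ by $S_0a\,\erm^{\bar K}=r-C_1\log r$. Follow the laissez-faire path until $\Gamma$, where $N>1$ and thus $Su\le r-(C_1-C)\log r$. Then impose the final effort, which respects $\beta\le b(Iu)$ and increases $Su$ by at most $C\log r$. At its end $u\le Su$. Finally return to laissez-faire, which multiplies $u$ by at most $\erm^{C/r}$. If $C_1$ is a large constant, this pair is admissible for large $r$. Hence $S_0a^\star=\erm^{-\bar K}r+O(\log r)$, which gives the expansion of $J_\Ls$.

\emph{The switching time.} By Theorem \ref{thm:overshoot}, $S_{t^\star}\ge S^\Ns_\infty\to1$. Suppose that $N_{t^\star}\ge s$ along a sequence $r\to\infty$, for some $s\in(1,\bar S)$. By Lemma \ref{lem:layer}$(i)$, the state $z_{t^\star}$ satisfies $F<0$ and $S>1$ for large $r$. So $S_{t^\star}u_{t^\star}=W(z_{t^\star})\ge r-C\log r$ by \eqref{eq:W}. But Lemma \ref{lem:layer}$(ii)$ gives $S_{t^\star}u_{t^\star}\le r\erm^{-K(s)}+C\log r$, a contradiction. Hence $N_{t^\star}$ and $S_{t^\star}$ tend to $1$. By Lemma \ref{lem:layer}$(i)$,
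\[
t^\star=\int_0^{\tau^\star}\frac{\drm\tau}I\ge\frac{a^\star}{\bar x}\big(\bar S-1-o(1)\big).
\]

\emph{The crossing.} If $I^\Ps\le I^\Ns$ everywhere, \eqref{eq:overshoot} and \eqref{eq:nashover} give $J_\Ns-J_\Ps\le C\sqrt r$, which is false for large $r$. Finally $r(1-S^\Ps_\infty)\le J_\Ps-r(S_0-1)=O(\log r)$. If $\kappa>0$, \eqref{eq:nashover} yields $\tau^\Ps_\infty<\tau^\Ns_\infty$ for large $r$, and $I^\Ps=0<I^\Ns$ between these two values.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poa}]
Only the supremum needs a proof. By convexity, $c(y)\le|c'(y)|(1-y)$, so that $\bar K\le\Phi(\bar S)\le\Phi(S_0)$. The limit is therefore at most $S_0(1-\erm^{1-S_0})/(S_0-1)$, which is the stated function at $y=S_0-1$. This value is approached with $\bmin<1/S_0$ and $c(y)=(1-y)+\eta(1-y)^2$, as $\eta$ and $I_0$ tend to $0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}

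With horizon $T$, the characterization in Lemma \ref{lem:enf} holds with the same proof and the terminal condition $u_T=r$. The cost is still $S_0(r-u_0)$.

Truncation gives $J^T_\Ps\le J_\Ps$. Next, solve \eqref{eq:SIR}--\eqref{eq:u} with $\beta=\min\{\beta^\Ls,b(Iu)\}$ and $u_0=a$. Then $u_T$ is continuous in $a$, at most $r$ for $a=a^\star$, and at least $r$ for $a=r$. Some $a\ge a^\star$ thus gives an equilibrium under the cap $\beta^\Ls$, and $J^T_\Ls\le J_\Ls$.

For the converse bounds, take weak-$*$ limits of almost optimal rates as $T\to\infty$. For the planner, lower semicontinuity on each bounded interval gives $J_\Ps\le\liminf J^T_\Ps$. For the lockdown, Step 1 of the proof of Theorem \ref{thm:main} shows that the limiting pair is admissible, so that $J_\Ls\le\liminf J^T_\Ls$.

Finally, a Nash equilibrium with horizon $T$ is a laissez-faire path with $u_T=r$, whose parameter lies in $[r\erm^{-N_0},r]$. Extract a convergent subsequence of parameters. By \eqref{eq:LFbound}, the limiting path satisfies $u_t\le r\le u_t\erm^{\omega(z_t)}$ for all $t$. Hence $u_\infty=r$, and it is a Nash equilibrium. \qed

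\section{Conclusion and closing remarks}\label{sec:conclusion}

In this model, the equilibrium can be inefficient in two ways. Individuals relax too much at the end of the epidemic, and they may be too cautious before. Restrictions address only the first problem. The best lockdown leaves people alone while the social cost of an infection is below its private cost, and then enforces the societal optimum. For a severe disease which distancing can contain, it recovers a vanishing share of the cost of anarchy.

A two-sided instrument recovers all of it. By \eqref{eq:verif}, charging $I_t(p_t-u_t)(y-\beta^\Ps_t)$ to a susceptible individual with contact rate $y$ makes $\beta^\Ps$ an equilibrium, at which no transfer takes place. By Proposition \ref{prop:cross}, this price of contacts changes sign at most once, from a subsidy to a tax. In the regime of Theorem \ref{thm:large} it starts as a subsidy, since $t^\star>0$.

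These results should not be read as an assessment of actual COVID-19 policies. They rest on the fact that herd immunity must eventually be reached through infections of constant cost. A vaccine arriving during the epidemic, discounting, or a limited hospital capacity would give a value to delay, and none of them is covered. In particular, the horizon tends to infinity before $r$ does. We have also assumed identical, perfectly informed individuals, with efforts made by the susceptible only. Finally, our comparison arguments use the two-dimensional structure of the SIR model, and we do not know to what extent the theorems hold with a latent phase.

\end{document}
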